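\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,fullpage}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\def\OPT{\mathrm{OPT}}
\def\eps{\varepsilon}
\def\calN{\mathcal{N}}

\begin{document}
\title{Interval clustering with unordered size constraints: An approximation scheme and the price of optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $k$-means on $n$ scalar elements when each cluster has its own size bounds and the left-to-right order of the clusters is free. This problem is NP-hard to approximate within any factor unless the bounds are relaxed. We give a polynomial-time approximation scheme for arbitrary $k$. It returns exactly $k$ clusters of cost at most $1+\eps$ times the optimum, and meets every bound within a factor $1\pm\eps$, except for polylogarithmically many clusters that hold at most $\eps n$ points in total. We then show that the loss in cost is necessary. Under the Exponential Time Hypothesis, reaching the optimal cost takes time $n^{\Theta(\log n)}$ for every constant slack on the sizes, and time $2^{\Theta(\sqrt n)}$ without slack.
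\end{abstract}

\noindent{\bf Key words}: Clustering, $k$-means, size constraints, approximation schemes, Monge property, Bregman divergences.

\section{Introduction}

Clusters often have to fit given capacities, or to reproduce known proportions. In {\em size-constrained $k$-means}~\cite{bbd,sizematters}, we are given $n$ points and $k$ pairs of integers $1\le n_i^-\le n_i^+$. We seek a partition into clusters $C_1,\dots,C_k$ with $n_i^-\le|C_i|\le n_i^+$ that minimizes the sum of squared distances to the cluster means. Let $\OPT$ denote this minimum.

Without constraints, the 1D problem is solved by dynamic programming (DP)~\cite{bellman,gronlund}, and now even in $O(n\log n)$ time~\cite{chilian}. Nielsen and Nock~\cite{nn} added size bounds to the DP by attaching the $i$-th pair of bounds to the $i$-th interval from the left. This loses nothing when all pairs are equal. In general, though, one does not know where the large and the small clusters belong, and choosing among the $k!$ orders makes the problem NP-hard on the line~\cite{bertoni}. No finite approximation ratio is possible either: on equal piles of coincident points, deciding whether $\OPT=0$ includes 3-Partition. Some violation of the bounds must therefore be tolerated.

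The known approximation schemes for this problem take time exponential in $k$~\cite{dingxu,bjk}. Schemes for capacitated clustering with unbounded $k$, such as~\cite{cohenaddad}, do not choose where unequal capacities go. That choice has been studied for the $k$-center objective~\cite{ckk}. We know of no earlier polynomial-time guarantee for size-constrained $k$-means with arbitrary bounds and arbitrary $k$, even on the line.

In this paper, we first give an approximation scheme on the line. It outputs exactly $k$ clusters of cost at most $(1+\eps)\OPT$, and all but $O(\eps^{-2}\log^3n)$ of them meet their bounds within a factor $1\pm\eps$. Its running time is polynomial in $n$ and $1/\eps$ (Theorem~\ref{th:few}). In time $n^{O(1/\eps^4)}$, we further ensure that the exceptional clusters hold at most $\eps n$ points, so that the total violation of the bounds is $O(\eps n)$ (Theorem~\ref{th:main}). Second, we determine the time needed to reach the cost $\OPT$ itself under the Exponential Time Hypothesis (ETH). It is $2^{\Theta(\sqrt n)}$ for exact sizes. It is still $n^{\Theta(\log n)}$ if the sizes may be off by any constant factor and $n^\delta$ clusters may be exceptional (Lemma~\ref{le:dp} and Theorem~\ref{th:hard}).

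Our main tool turns a probability distribution on interval clusterings into one clustering that has {\em exactly} the mean number of clusters, nearly the mean histogram of sizes, and at most $1+\eps$ times the mean cost. It builds on path swapping in Monge graphs~\cite{ast}, on necklace halving~\cite{alongraur}, and on the patching of solutions in multi-budget optimization~\cite{grsz}. We also use the Shapley--Folkman argument~\cite{starr} and centers sampled from the data~\cite{iki}. Each statement below follows the argument that proves it.

\section{1D size-constrained clustering: Size profiles}

\subsection{Interval costs}
Let $x_1\le\dots\le x_n$ be rational numbers, and assume that the bounds are feasible. A set $C$ of points has mean $\mu_C$ and cost $c(C)=\sum_{x\in C}(x-\mu_C)^2$. For every center $z$,
\begin{equation}\label{eq:center}
\sum_{x\in C}(x-z)^2=c(C)+|C|(\mu_C-z)^2.
\end{equation}
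Every clustering can be turned into an {\em interval clustering} with the same sizes and no larger cost. Indeed, freeze the centers. If $x\le y$ are assigned to centers $\mu\ge\nu$ respectively, exchanging them changes the cost by $2(y-x)(\nu-\mu)\le0$.

We identify an interval clustering $P$ with its set of {\em cuts} in $\{0,\dots,n\}$. Cut $u$ lies just after $x_u$, and $0$ and $n$ are always cuts. We write $c(P)$ for the total cost.

For consecutive intervals $X,Y,Z$, with unions written by juxtaposition, the {\em Monge inequality} holds~\cite[Lemma 4]{gronlund}:
\begin{equation}\label{eq:monge}
c(XY)+c(YZ)\le c(XYZ)+c(Y).
\end{equation}
We also need a partial converse:
\begin{equation}\label{eq:overlap}
c(XYZ)\le4\bigl(c(XY)+c(YZ)\bigr)\qquad\text{if }|Y|\ge\min(|X|,|Z|).
\end{equation}
To see this, say $|Y|\ge|X|$, and start from
$$(x-\mu_{YZ})^2\le3(x-\mu_{XY})^2+3(\mu_{XY}-y)^2+3(y-\mu_{YZ})^2.$$
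Averaging over $y\in Y$ and summing over $x\in X$ shows that serving $X$ from the center $\mu_{YZ}$ costs at most $3c(XY)+3c(YZ)$. This gives Eq.~\ref{eq:overlap}.

\subsection{Matching clusters to bounds}
Split the possible sizes $\{1,\dots,n\}$ into $D$ {\em classes}. The {\em profile} $N(P)\in\mathbb{Z}^D$ counts the clusters of $P$ in each class. Declare some pairs (class $h$, index $i$) {\em admissible}. Let $\calN$ be the polytope of vectors $N$ for which there are $z_{hi}\ge0$, supported on admissible pairs, with
$$\sum_h z_{hi}=1\quad(1\le i\le k),\qquad\sum_i z_{hi}=N_h\quad(1\le h\le D).$$
The coordinates of any $N\in\calN$ sum to $k$.

Suppose that $k$ clusters are labelled with classes, $N'_h$ of them with class $h$, and that $\|N'-N\|_1\le E$ for some $N\in\calN$. Scale $z$ down on the classes with $N_h>N'_h$, and share each class evenly among its clusters. This gives a fractional matching between clusters and indices of size $\sum_h\min(N_h,N'_h)\ge k-E$. The bipartite matching polytope is integral, so:

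\begin{lemma}\label{le:match}
If the class counts of $k$ clusters are within $\ell_1$-distance $E$ of $\calN$, then all but $E$ of the clusters can be matched to distinct admissible indices.
\end{lemma}

\subsection{Reaching the optimal cost using DP}
For each prefix of the data and each profile, the cheapest interval clustering of that prefix with that profile is found by trying all last clusters. At the end, we keep the cheapest profile in $\calN$.

If every size is its own class, the states are integer partitions of numbers up to $n$, and there are $2^{O(\sqrt n)}$ of them. Alternatively, take the {\em geometric classes} $[\lambda^h,\lambda^{h+1})$ for some $\lambda>1$, and let a class be admissible for $i$ when it meets $[n_i^-,n_i^+]$. For fixed $\lambda$ there are then $n^{O(\log n)}$ states.

\begin{lemma}\label{le:dp}
The 1D problem can be solved exactly in time $2^{O(\sqrt n)}$. For fixed $\lambda>1$, a $k$-clustering of cost at most $\OPT$ with $n_i^-/\lambda\le|C_i|\le\lambda n_i^+$ for all $i$ can be found in time $n^{O(\log n)}$.
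\end{lemma}

\section{Mixing interval clusterings}

In this section the classes are arbitrary. We are also given $w\ge0$ intervals of cut positions, called {\em windows}. A clustering is {\em valid} if it has a cut in every window.

\subsection{Switching between two clusterings}
Let $P$ and $Q$ be valid. Color a cut {\em red} if it belongs only to $P$, and {\em blue} if it belongs only to $Q$. The other cuts of $P\cup Q$ are {\em common}. The intervals between consecutive cuts of $P\cup Q$ are the {\em pieces}. A piece is {\em mixed} if it has one red end and one blue end.

A {\em switch} at a piece $Y$ exchanges red and blue on all cuts to the right of $Y$. Among the clusters of $P$ and $Q$ taken together, it alters only the two that contain $Y$. It does not change which other pieces are mixed. We use two kinds of switches.
\begin{itemize}
\item $Y$ is not mixed. If one of its ends is common, the total cost is unchanged. Otherwise the clusters containing $Y$ have the form $Y$ and $XYZ$, and they become $XY$ and $YZ$. By Eq.~\ref{eq:monge} the total cost does not increase.
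\item $Y$ and its two neighboring pieces $X,Z$ are mixed, and $|Y|\ge\min(|X|,|Z|)$. The clusters $XY$ and $YZ$ become $XYZ$ and $Y$. By Eq.~\ref{eq:overlap} and $c(Y)\le c(XY)$, the total cost increases by at most $4(c(XY)+c(YZ))$.
\end{itemize}

Fix an integer $t\ge1$. Group the pieces into consecutive {\em words} of four, ignoring a shorter remainder. If all four pieces of a word are mixed, call the larger of its two middle pieces its {\em pivot}. A switch at a pivot is of the second kind and involves only clusters contained in that word. {\em Select} every $t$-th word, with an offset for which the clusters contained in selected words cost at most $(c(P)+c(Q))/t$.

Each window without a common cut contains both ends of some mixed piece. {\em Mark} one such piece per window. Call a piece {\em open} if it is not mixed, or if it is the pivot of a selected word and is unmarked.

Now switch at any set of open pieces, doing the pivots first. The pivot switches take place in different words and do not interfere. The remaining switches are then still of the first kind. Hence the total cost grows by a factor of at most $1+4/t$. Common cuts stay common and marked pieces stay mixed, so both resulting clusterings are valid.

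\subsection{Averaging two clusterings}
The open pieces separate the cuts into {\em segments}. A segment is a single cut or an alternating sequence of red and blue cuts. So the number $\delta_S$ of red cuts minus blue cuts in a segment $S$ lies in $\{-1,0,1\}$. Any $t$ consecutive words inside a segment include a marked pivot. So any $D$ segments contain $O(t(D+w))$ cuts in total.

Let $\Delta_S\in\mathbb{Z}^D$ be the profile of the clusters of $P$ whose right end is in $S$, minus the same profile for $Q$. Its coordinates sum to $\delta_S$, and $\|\Delta_S\|_1\le2|S|$.

Given weights $y_S\in\{0,1\}$, let $P_y$ take the cuts of $P$ in the segments with $y_S=1$, and the cuts of $Q$ in the others. Suppose $y$ changes value $M$ times along the line. Then the pair $\{P_y,P_{1-y}\}$ is obtained by switching at $M$ open pieces. The number of clusters of $P_y$ is exactly that of $Q$ plus $\sum_Sy_S\delta_S$. A cluster of $P_y$ that contains none of the $M$ pieces is a cluster of $P$ or of $Q$, according to the weight at its right end. Thus
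\begin{equation}\label{eq:profile}
\Bigl\|N(P_y)-N(Q)-\sum_Sy_S\Delta_S\Bigr\|_1\le2M.
\end{equation}

To choose $y$, start with $y\equiv1/2$, so that $N(Q)+\sum_S y_S\Delta_S=(N(P)+N(Q))/2$. We maintain a division of the segments into {\em runs} of constant weight, initially a single run. In each round, halve every run that has a fractional weight and more than one segment. Then replace the weights of the fractional runs by a vertex of the polytope of weights in $[0,1]$ that leave $\sum_Sy_S\Delta_S$ unchanged. This polytope is defined by $D$ equations, so at most $D$ runs remain fractional. After $O(\log n)$ rounds there are $O(D\log n)$ runs, and every fractional run is a single segment.

Round these at most $D$ weights one at a time, keeping the accumulated change of $\sum_Sy_S\delta_S$ in $[-1/2,1/2]$. This is possible because $\delta_S\in\{-1,0,1\}$. The rounding changes $\sum_Sy_S\Delta_S$ by $O(t(D+w))$ in $\ell_1$-norm. We output $P_y$ and $P_{1-y}$, and apply Eq.~\ref{eq:profile} to both.

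\begin{lemma}\label{le:two}
From valid $P,Q$ we can compute in polynomial time valid $P',Q'$ such that:
\begin{enumerate}
\item $P'\cap Q'=P\cap Q$ and $P'\cup Q'=P\cup Q$;
\item their numbers of clusters are the floor and the ceiling of the average for $P$ and $Q$;
\item $c(P')+c(Q')\le(1+4/t)(c(P)+c(Q))$;
\item both profiles are within $\ell_1$-distance $E_0=O(D\log n+t(D+w))$ of $(N(P)+N(Q))/2$.
\end{enumerate}
\end{lemma}

\subsection{Averaging many clusterings}
Consider a distribution on $q=n^{O(1)}$ valid clusterings whose mean number of clusters is the integer $k$. Let $\bar c$ be its mean cost and $\bar N$ its mean profile.

Take $d=O(\log n)$ with $2^d\ge qn^3$. Round the probabilities down to multiples of $2^{-d}$, and give the remainder to the cheapest clustering. We obtain a list of $2^d$ clusterings. Its average cost is at most $\bar c$, its average profile is within $2/n^2$ of $\bar N$, and its average number of clusters is within $1/n^2$ of $k$.

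Index the list by $\{0,1\}^d$. In round $j=1,\dots,d$, apply Lemma~\ref{le:two} to all pairs of entries whose indices differ exactly in bit $j$. By induction, after round $j$ each profile is within $jE_0$ of the original average over its $j$-dimensional subcube. In the end every profile is within $dE_0+1$ of $\bar N$.

Next we equalize the numbers of clusters. While some entries have more than $k$ clusters and others have fewer, form as many disjoint pairs as possible with one entry of each type, and apply Lemma~\ref{le:two} to them. An excess $a\ge1$ paired with a deficit $b\ge1$ leaves excesses of at most $\lfloor a/2\rfloor$ and deficits of at most $\lfloor b/2\rfloor$. In each round all entries of one type are paired. So the largest excess or the largest deficit is halved, and neither increases. This stops after $O(\log n)$ rounds, each of which adds at most $E_0$ to the largest distance from $\bar N$.

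All deviations from $k$ now have the same sign, and their average has not changed. Hence at most a fraction $1/n^2$ of the entries deviate. We output the cheapest entry with exactly $k$ clusters. It costs at most $(1+4/t)^{O(\log n)}\bar c/(1-n^{-2})$, and we take $t=\Theta(\eps^{-1}\log n)$.

\begin{lemma}\label{le:mix}
Let $\eps\ge1/n$. From such a distribution we can compute in polynomial time a valid clustering $P$ with exactly $k$ clusters and
$$c(P)\le(1+\eps)\bar c,\qquad\|N(P)-\bar N\|_1=O\bigl(\eps^{-1}(D+w)\log^2n\bigr).$$
It contains every cut shared by all clusterings of the distribution, and no cut that none of them has.
\end{lemma}

\section{Approximation schemes}

\subsection{Few exceptional clusters}
Interval clusterings are the paths from $0$ to $n$ in the acyclic graph whose edge $(u,v)$ stands for the cluster $\{x_{u+1},\dots,x_v\}$. Solve the linear program that finds a cheapest unit flow whose vector of class totals lies in $\calN$. If the profile of an optimal solution lies in $\calN$, its value is at most $\OPT$. The flow decomposes into $O(n^2)$ paths whose mean number of clusters is $k$. Apply Lemma~\ref{le:mix} with $w=0$, then Lemma~\ref{le:match}, and assign the unmatched clusters to the unmatched indices arbitrarily. (If $\eps<1/n$, all clusters may be exceptional, and the unconstrained optimum suffices.)

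We use two choices of classes. The first is the $O(\eps^{-1}\log n)$ geometric classes of ratio $1+\eps$. The second applies when the bounds take $b$ distinct values. It consists of $O(b)$ ranges of sizes, each contained in or disjoint from every $[n_i^-,n_i^+]$. In both cases a class is admissible for $i$ when it meets $[n_i^-,n_i^+]$.

\begin{theorem}\label{th:few}
For $0<\eps<1$, we can compute in polynomial time a $k$-clustering of cost at most $(1+\eps)\OPT$ in which all but $O(\eps^{-2}\log^3n)$ clusters satisfy $(1-\eps)n_i^-\le|C_i|\le(1+\eps)n_i^+$. If the bounds take $b$ distinct values, we can instead have all but $O(\eps^{-1}b\log^2n)$ clusters satisfy their bounds exactly.
\end{theorem}

\subsection{Few exceptional points}
The exceptional clusters of Theorem~\ref{th:few} might contain most of the data. To prevent this, we fix some centers in advance, which splits the line into independent blocks.

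Let $1/\eps\ge10$ be an integer. Use the $D=O(\eps^{-1}\log n)$ geometric classes of ratio $1+\eps$, and let a class be admissible for $i$ when it meets $[(1-2\eps)n_i^-,n_i^+]$. Put
$$\rho=\lfloor\eps^3n/D\rfloor,\qquad s=\rho/\eps,\qquad\Lambda=\rho/\eps^2\le\eps n/D.$$
If $\rho=0$, Lemma~\ref{le:dp} solves the problem exactly in time $2^{O(D/\eps^3)}$. Otherwise, divide the sorted points into $O(D/\eps^3)$ {\em cells} of $\rho$ consecutive points, leaving fewer than $\rho$ at the end.

\paragraph{Anchors.}
Choose a family of disjoint {\em cores}, each a union of consecutive cells with at least $(1-2\eps)s$ points. Choose also an offset $\xi$ modulo $\Lambda$. A {\em portal} is a point whose index is $\xi$ modulo $\Lambda$ and differs by more than $\rho$ from every index in a core. Cores and portals are called {\em anchors}, and the center of an anchor is its mean. There are $O(D/\eps^2)$ anchors. We try all $3^{O(D/\eps^3)}\Lambda=n^{O(1/\eps^4)}$ choices.

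The anchors cut the remaining points into {\em blocks}, possibly empty, of at most $\Lambda+2\rho\le2\Lambda$ points each. A {\em plan} for a block is a nonempty set of cuts in it, its two ends being allowed as cuts. The points before the first cut join the anchor on the left, and those after the last cut join the anchor on the right. From one side, at most $\rho$ points may join a core, at most $s$ may join a portal, and none may join an end of the line. The other points form the {\em inner clusters} of the plan.

The cost of a plan is the cost of its inner clusters plus the squared distances of the joining points to their anchor centers. Its profile counts the inner clusters only. One plan per block defines an interval clustering, whose cost is at most the sum of the costs of the plans and of the cores.

\paragraph{The linear program.}
The plans of a block are the paths of an acyclic graph, so a distribution on plans is described by a unit flow. Our variables are one such flow per block and a vector $u\ge0$. The vector $u$ is supported on the classes that meet $[1,s]$, and its coordinates sum to the number of portals. We require
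$$N:=(\text{sum of the mean profiles of the blocks})+(\text{profile of the cores})+u\ \in\ \calN.$$
We minimize the sum of the mean plan costs and the core costs.

We claim that the value is at most $(1+4\eps)\OPT$ for some choice of anchors. Take an optimal interval clustering. For each of its clusters $C$ with $|C|>s$, let the core $K$ be the union of the cells contained in $C$. It misses fewer than $\rho$ points of $C$ on each side, hence a fraction $\phi\le2\eps$ of $C$, and $C$ contains no portal. If $\phi>0$, applying Eq.~\ref{eq:center} to $K$ and to $C\setminus K$ with center $\mu_C$ gives
$$c(C)\ge\frac{1-\phi}{\phi}\,|C|(\mu_K-\mu_C)^2.$$
So moving the center of $C$ to $\mu_K$ costs at most $3\eps c(C)$.

Now pick $\xi$ uniformly at random. A cluster $C$ with $|C|\le s$ contains at most one portal, and each of its points is a portal with probability at most $1/\Lambda$. By Eq.~\ref{eq:center}, moving its center to its portal, if it has one, costs in expectation at most
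$$\sum_{x\in C}\frac{|C|}{\Lambda}(x-\mu_C)^2\le\eps c(C).$$
The optimal clustering induces a plan in every block. With $u$ the profile of its portal clusters, we have $N\in\calN$. The claim follows.

\paragraph{Rounding.}
Keep the choice of anchors with the least value, and decompose its flows into plans. Reoptimize the probabilities of these plans, keeping the sum of the mean profiles fixed. There is one equation per block and there are $D$ further equations. So in a basic optimal solution at most $D$ blocks use more than one plan. Call these blocks {\em undecided}.

Draw the plans of all blocks using one common uniform random number. This gives a distribution on polynomially many interval clusterings, with mean cost at most $(1+4\eps)\OPT$. Its mean number of clusters is $\sum_hN_h=k$, and its mean profile is within $O(D/\eps^2)$ of $N$. For each side of each core, take as a window the cut positions of the adjacent block that are within $\rho$ of the core. All clusterings of the distribution are valid, and $w=O(D/\eps^2)$.

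Lemma~\ref{le:mix} now gives a clustering $P$ with exactly $k$ clusters and cost $(1+O(\eps))\OPT$. It follows the plan of every decided block. Each core lies in a cluster of its own, with at most $2\rho$ further points.

Call a cluster of $P$ {\em safe} if it contains a core or is an inner cluster of a decided block. A point outside the safe clusters lies in an undecided block, is a portal, or joins a portal in a decided block. The number of such points is at most
\begin{equation}\label{eq:unsafe}
2D\Lambda+(2s+1)(n/\Lambda+1)=O(\eps n).
\end{equation}

\paragraph{Matching.}
Label each cluster that contains a core with the class of that core, and every other cluster with its own class. A cluster whose label is admissible for $i$ has size in $[(1-4\eps)n_i^-,(1+4\eps)n_i^+]$. The label counts are within $E=O(\eps^{-3}D\log^2n)$ of $N$.

The label counts $N'$ of the safe clusters satisfy $N'\le N$. The difference $N-N'$ consists of $u$ and of the mean profiles of the undecided blocks. So if $m_h$ is the largest size in class $h$, the computation of Eq.~\ref{eq:unsafe} gives $\sum_h(N_h-N'_h)m_h=O(\eps n)$.

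Multiply each $z_{hi}$ by $N'_h/N_h$. This gives a fractional matching that saturates the safe clusters. Weight index $i$ by $n_i^-$. Admissibility implies $n_i^-\le m_h/(1-2\eps)$, so the uncovered weight is $O(\eps n)$. By integrality, a maximum-weight matching among those that saturate the safe clusters also leaves weight $O(\eps n)$ uncovered.

Enlarge this matching to one of maximum cardinality by augmenting paths, which keep matched vertices matched. By Lemma~\ref{le:match}, at most $E$ clusters remain. They are not safe, and we assign them arbitrarily to the remaining indices. Rescaling $\eps$ gives our main result.

\begin{theorem}\label{th:main}
For $0<\eps<1$ and any $k$, we can compute in time $n^{O(1/\eps^4)}$ a clustering $C_1,\dots,C_k$ of cost at most $(1+\eps)\OPT$ and a set $I$ of indices such that
$$(1-\eps)n_i^-\le|C_i|\le(1+\eps)n_i^+\qquad\text{for all }i\notin I,$$
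$$|I|=O(\eps^{-4}\log^3n),\qquad\sum_{i\in I}\bigl(|C_i|+n_i^-\bigr)\le\eps n.$$
In particular, the distances from $|C_i|$ to $[n_i^-,n_i^+]$ sum to at most $3\eps n$.
\end{theorem}

\subsection{Bregman clustering and mixtures with known proportions}
Let $B_F$ be the Bregman divergence of a generator $F$ with $0<\sup F''\le\kappa\inf F''$ on $[x_1,x_n]$. Assume that interval costs can be computed to inverse polynomial relative precision in polynomial time.

The optimal center is still the mean, and Eq.~\ref{eq:center} holds with $B_F(\mu_C:z)$ in place of $(\mu_C-z)^2$~\cite{banerjee}. Eq.~\ref{eq:monge} holds too~\cite[Lemma 4]{gronlund}. The exchange argument for intervals is unchanged because $F'$ is increasing. Finally, $B_F(x:z)/(x-z)^2$ varies by a factor of at most $\kappa$. So Eq.~\ref{eq:overlap} and the two bounds on moving a center lose only a factor $\kappa$.

Hence Theorems~\ref{th:few} and~\ref{th:main} hold for Bregman $k$-means, with $\eps/\kappa$ in place of $\eps$ in the running time and in the number of exceptions. Through the correspondence between Bregman divergences and exponential families~\cite{banerjee,nn}, this covers hard fitting of one-parameter mixtures with prescribed component sizes. The factor $1+\eps$ then applies to the deviance.

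\section{The price of optimality}

We now show that the factor $1+\eps$ in these theorems cannot be replaced by $1$. The idea is to build data with many tied {\em unconstrained} optima whose profiles encode subset sums. Relaxing the sizes cannot lower the cost of such data.

\subsection{Data sets with many tied optima}
Let $a_1,\dots,a_p\in\mathbb{Z}_{\ge0}^d$ be nonzero vectors with sum $A$, and let $\beta_1,\dots,\beta_d\ge2$ be integers. A {\em pile} of mass $y$ consists of $y$ coincident points. {\em Gadget} $j$ is a sequence of piles: one of mass $1$, followed, for each $h$, by $a_{jh}$ copies of the four masses $(\beta_h,\beta_h,1,1)$. It has $2m_j+1$ piles, where $m_j=2\sum_ha_{jh}$. We put the gadgets side by side, and set
$$n=p+2\sum_hA_h(\beta_h+1),\qquad M=\sum_jm_j,\qquad k=M+p,\qquad\eta=n^{-3}.$$
We assume throughout that $n$ is large.

Adjacent piles of masses $y,y'$ are separated by a gap $g$ with $g^2=\gamma(1/y+1/y')$, so that their union costs exactly $\gamma$. We take $\gamma=2$ between gadgets, $\gamma=1+\eta$ for the first and last gap of each gadget, and $\gamma=1$ elsewhere.

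For $S\subseteq\{1,\dots,p\}$, define $P_S$ as follows. In gadget $j$, leave the first pile alone if $j\in S$, and the last pile alone otherwise. Pair up the other piles consecutively. Then $P_S$ has $k$ clusters and costs $B=M+p\eta$. With $\tau=\sum_{j\in S}a_j$, its cluster sizes are
\begin{equation}\label{eq:sizes}
1\ \ (p\text{ times}),\quad2\ \ \bigl(\textstyle\sum_h\tau_h\text{ times}\bigr),\quad2\beta_h\ \ (\tau_h\text{ times}),\quad\beta_h+1\ \ \bigl(2(A_h-\tau_h)\text{ times}\bigr).
\end{equation}

Consider first any partition into at most $k$ intervals of whole piles. Call a gap {\em closed} if it lies inside a cluster. At least $M$ gaps are closed. Three consecutive piles $X,Y,Z$ with masses $y_1,y_2,y_3$ and gaps $g,g'$ satisfy
$$c(XYZ)=\frac{y_1(y_2+y_3)g^2+y_3(y_1+y_2)g'^2+2y_1y_3gg'}{y_1+y_2+y_3}\ge c(XY)+c(YZ)+\frac2n,$$
where we used $g^2\ge1/y_1$ and $g'^2\ge1/y_3$. By Eq.~\ref{eq:monge} and induction, the partition therefore costs at least the sum of $\gamma$ over its closed gaps, plus $2/n$ if two closed gaps are consecutive.

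Suppose its cost is below $B+\eta$. Then exactly $M$ gaps are closed, no two are consecutive, and none lies between gadgets. So each gadget is paired up except for one pile. Its first and last gaps are both closed unless that pile is its first or last, in which case exactly one is closed. The bound $B+\eta$ forces the latter case in every gadget, so the partition is some $P_S$.

Now consider an arbitrary $k$-clustering of cost at most $B+\eta/2$, which may split piles. Reassign every pile to a nearest one among the $k$ means of this clustering. The cost does not increase, so the result is some $P_S$. By Eq.~\ref{eq:center}, each of the $k$ means is within $\sqrt\eta$ of the corresponding mean of $P_S$.

In $P_S$, a pile of mass $y$ is at squared distance at most $(1+\eta)/y$ from its own mean. It is at squared distance at least $1/y+1/n$ from every other mean. Moving the means by $\sqrt\eta=n^{-3/2}$ leaves a margin of at least $1/(4n)$. So if any point had been reassigned, the original cost would have been at least $B+1/(4n)$, a contradiction.

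\begin{lemma}\label{le:ties}
Every $P_S$ costs $B$, and every other $k$-clustering costs more than $B+\eta/2$.
\end{lemma}

\subsection{Lower bounds under ETH}
In positive 1-in-3-SAT, we are given $m$ triples of variables, and we seek a set $S$ of variables that meets each triple exactly once. ETH, the sparsification lemma~\cite{ipz} and the standard linear-size reduction~\cite{schaefer} exclude a $2^{o(m)}$-time algorithm.

We encode such an instance as the search for $S$ with $\sum_{j\in S}a_j=T$, with one vector $a_j$ for each variable that occurs. We prescribe the exact sizes given by Eq.~\ref{eq:sizes} with $\tau=T$. We round the coordinates to multiples of $n^{-10}$, which changes the cost of every clustering by $o(\eta)$. If the formula is satisfiable, then $\OPT\le B+o(\eta)$. Since $B\le n$, Lemma~\ref{le:ties} shows that every $k$-clustering of cost at most $(1+n^{-5})\OPT$ is then some $P_S$. It remains to choose the encoding so that the size constraints force $\tau=T$, because this $S$ then solves the formula.

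\paragraph{Exact sizes.}
Take $d=m$. Let $a_j$ be the incidence vector of variable $j$, let $T=(1,\dots,1)$, and let $\beta_h=2h$. Then $n=O(m^2)$. The number of clusters of size $4h$ is $\tau_h$, so the constraints force $\tau=T$. A $2^{o(\sqrt n)}$-time algorithm would run in time $2^{o(m)}$.

\paragraph{Constant slack.}
Fix an integer $\lambda\ge2$ and take $d=\lceil\sqrt m\rceil$. Pack at most $d$ triples into each coordinate as base-$4$ digits. No carries occur, since each triple has three variables. Multiply all the vectors and the target by $2^d$, and put $\beta_h=(2\lambda)^{2h}$. Then $n\le2^{O(d)}$, so $n^\delta<2^d$ for some $\delta>0$ depending only on $\lambda$.

All sizes in Eq.~\ref{eq:sizes} lie in $[1,2]$ or in one of the ranges $[\beta_h,2\beta_h]$. These ranges are separated by factors larger than $\lambda$. So a cluster of $P_S$ whose size is within a factor $\lambda$ of its prescribed size lies in the same range as that size.

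The range $[\beta_h,2\beta_h]$ holds $2A_h-\tau_h$ clusters and $2A_h-T_h$ prescribed sizes. With at most $n^\delta$ exceptional clusters, we get $|\tau_h-T_h|<2^d$. Both numbers are multiples of $2^d$, so $\tau=T$. An $n^{o(\log n)}$-time algorithm would run in time $2^{o(d^2)}=2^{o(m)}$.

\begin{theorem}\label{th:hard}
Assume ETH. The following hold even for prescribed sizes $n_i^-=n_i^+$ and polynomially bounded integer coordinates.
\begin{enumerate}
\item The 1D problem cannot be solved exactly in time $2^{o(\sqrt n)}$.
\item For every $\lambda>1$ there is $\delta>0$ such that no $n^{o(\log n)}$-time algorithm returns $k$ clusters of cost at most $(1+n^{-5})\OPT$, all but $n^\delta$ of which have their prescribed size within a factor $\lambda$.
\end{enumerate}
Both bounds are attained by Lemma~\ref{le:dp}, up to the constant in the exponent.
\end{theorem}

\section{Conclusion}
We gave a polynomial-time approximation scheme for 1D $k$-means with arbitrary size bounds, arbitrary $k$ and a free order of the clusters, and extended it to Bregman divergences of bounded curvature ratio. The scheme relaxes both the sizes and the cost, and neither relaxation can be dropped entirely. Exact sizes rule out any approximation unless P${}={}$NP. Under ETH, the optimal cost requires quasi-polynomial time even with much more slack on the sizes than we use. We have not determined whether the exceptional clusters can be removed, that is, whether cost $(1+\eps)\OPT$ with {\em every} size within a factor $1\pm\eps$ can be reached in polynomial time.

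\end{document}
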